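# Optimal Error Orders of the Free Deterministic Equivalent for the Jointly Correlated Rician MIMO Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Gao and Xiao derived a free deterministic equivalent for the ergodic mutual information of a multi-input multi-output (MIMO) multiple access channel (MAC) with independent, jointly correlated Rician links. With $N$ receive antennas and a fixed signal-to-noise ratio (SNR), they showed that its error is $o(N)$. We determine the worst-case order of this error for Gaussian fading and a fixed number of links. If the entries of each coupling matrix differ by at most a factor $\kappa$, the error is at most a constant times $\min\{1,\sqrt\theta\}$, where $\theta$ is the largest SNR of a single pair of eigenmodes. The constant depends only on $\kappa$ and the number of links; the antenna numbers, SNR, line-of-sight (LOS) matrix and input covariances are arbitrary. If the coupling entries are only assumed to be $O(1/N)$, the error is $O(N^{-1/2})$ for fixed SNR, proportional antenna numbers, bounded input covariances and any LOS matrix. An explicit channel shows that both orders are optimal. In particular, the $O(1/N)$ accuracy known for Kronecker Rician channels fails for jointly correlated ones.

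## I. Introduction

In a massive MIMO uplink, the base station antennas may be spread over several sites, and each user may have several antennas. The jointly correlated model [2] describes each link by a coupling matrix, which gives the mean power exchanged between every transmit and receive eigenmode. Lu, Gao and Xiao [1] obtained a deterministic equivalent for the ergodic mutual information of this channel and used it to design input covariances. They proved that the error *per antenna* vanishes, for fixed SNR and a LOS matrix of bounded norm. Their simulations suggest that the *total* error is small over a wide range of SNRs. This paper gives the order of that total error.

Earlier accuracy results come from three approaches. Resolvent and martingale methods give an $o(N)$ error for one Rician link with a variance profile [3]. They also give a central limit theorem for that model, centered at the exact mean [4].

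The Gaussian method gives rates at fixed SNR. Dumont *et al.* [5] proved an $O(1/N)$ error for a Kronecker Rician link. The closest result to ours is that of Zhuang *et al.* [6], who treat Rayleigh channels with a general normalized covariance whose eigenvalues are bounded above and away from zero. For a fixed number of jointly correlated Rayleigh links, their bound is $O(N^{-1/2})$ at fixed SNR.

Free probability, from which the equivalent of [1] originates [7], allows an arbitrary LOS matrix. Integrating the resolvent bound of Bandeira, Boedihardjo and van Handel [8] gives an error $O(\sigma_z^{-4})$ in the setting of [1], where $\sigma_z^2$ is the noise variance. This bound does not vanish with $N$, and it diverges at high SNR.

For a fixed number of links, we prove three results.

1. At fixed SNR, the error in the setting of [1] is $O(N^{-1/2})$. We need no bound on the LOS matrix and no lower bound on the coupling entries (Theorem 1 and Corollary 1).
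2. If the entries within each coupling matrix are comparable, the error is bounded uniformly in the antenna numbers, SNR, LOS matrix, path losses and input covariances (Theorem 2).
3. These orders cannot be improved, even for one link whose coupling entries differ by a factor of three (Theorem 3).

The proofs use several known ideas. Interpolation between a Gaussian matrix and its free model is the approach of [8]. The normalized coupling operator in Appendix B is a version of the saturated self-energy operator of [9]. The comparison argument for Theorem 2 adapts the doubling of variables from the theory of viscosity solutions [10]. We also use the results of [11]–[13] stated in Appendix A. The main new steps are an estimate that is free of the stability constant of the fixed-point equations (Lemma 2), a penalty that prevents errors from accumulating across SNR scales, and the extremal channel.

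Section II formulates the problem, and Section III states the results. Section IV evaluates two examples, and Section V concludes. The longer proofs are in Appendices B to F.

*Notations:* $|x|$ is the Euclidean norm. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural. The letter $C$ denotes absolute constants.

## II. Preliminaries and Problem Formulation

### A. Channel Model

The MAC of [1] has $L$ antenna sets with $N$ antennas in total, and $K$ users with $M$ antennas in total. The link from user $k$ to set $l$ is
$$H_{lk}=\bar H_{lk}+U_{lk}(M_{lk}\odot W_{lk})V_{lk}^H .$$
Here $U_{lk},V_{lk}$ are unitary, all entries of all $W_{lk}$ are independent $\mathcal{CN}(0,1)$ variables, and $G_{lk}=M_{lk}\odot M_{lk}$ is the coupling matrix. User $k$ has input covariance $\Sigma_k$.

We absorb the $\Sigma_k$ and $\sigma_z^2$ into the channel and study the more general $N\times M$ matrix
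$$\bar H+\tilde H,\qquad \tilde H=\sum_{c=1}^J\tilde H_c,\qquad \tilde H_c=\sum_{i=1}^{N_c}\sum_{j=1}^{M_c}\sqrt{g_{cij}}\;w_{cij}\,u_{ci}v_{cj}^H. \tag{1}$$
The $w_{cij}$ are independent $\mathcal{CN}(0,1)$ variables, and $g=(g_{cij})\ge0$ is called the profile. The vectors $u_{ci}$ and $v_{cj}$ are the columns of arbitrary matrices $A_c$ and $B_c$. Zero columns are discarded. We call each $c$ a link.

The MAC is the case $J=KL$, $c=(l,k)$ and $g_{cij}=[G_{lk}]_{ij}/\sigma_z^2$. Then $A_c$ and $B_c$ are $U_{lk}$ and $\Sigma_k^{1/2}V_{lk}$, padded with zero rows, and $\bar H$ has blocks $\bar H_{lk}\Sigma_k^{1/2}/\sigma_z$. The ergodic mutual information is
$$\mathcal I(g,\bar H)=\mathbb E\log\det\big(I+(\bar H+\tilde H)(\bar H+\tilde H)^H\big).$$

### B. Free Deterministic Equivalent

Consider the following equations for nonnegative numbers $p_{ci},\tilde p_{cj}$:
$$S=I+\sum_{c,i,j}g_{cij}\tilde p_{cj}u_{ci}u_{ci}^H,\qquad T=I+\sum_{c,i,j}g_{cij}p_{ci}v_{cj}v_{cj}^H, \tag{2}$$
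$$\mathcal G=\begin{pmatrix}S&\bar H\\-\bar H^H&T\end{pmatrix}^{-1}=\begin{pmatrix}P&-R\\R^H&Q\end{pmatrix},\qquad p_{ci}=u_{ci}^HPu_{ci},\quad \tilde p_{cj}=v_{cj}^HQv_{cj}. \tag{3}$$
Thus $P=(S+\bar HT^{-1}\bar H^H)^{-1}$ and $Q=(T+\bar H^HS^{-1}\bar H)^{-1}$. The equivalent is
$$\mathcal V(g,\bar H)=-\log\det\mathcal G-\sum_cy_c,\qquad y_c=\sum_{i,j}g_{cij}p_{ci}\tilde p_{cj}. \tag{4}$$

For the MAC, (2)–(3) are the equations of [1, Theorem 2] at $z=-\sigma_z^2$, with $S=\tilde\Phi$ and $T=\Phi$. Expression (4) is the right-hand side in [1, Theorem 3]. It approximates the total mutual information, which is $N$ times the Shannon transform.

### C. Problem Formulation

We seek bounds on $|\mathcal I-\mathcal V|$ for finite systems. Put
$$b_c=\max_{i,j}g_{cij},\qquad \theta_c=b_c\|A_c\|^2\|B_c\|^2,\qquad \theta=\max_c\theta_c .$$
For the MAC, $\theta_c=\|\Sigma_k\|\max_{ij}[G_{lk}]_{ij}/\sigma_z^2$ is the peak SNR of one pair of eigenmodes. Under the scaling of [1], it is $O(\sigma_z^{-2}/N)$. For $\kappa\ge1$, we use two alternative conditions on a link $c$.

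**Assumption 1 (bounded spread).** $b_c\le\kappa\min_{i,j}g_{cij}$.

**Assumption 2 (bounded link SNR).** $J\theta_c\max\{N_c,M_c\}\le\kappa$.

Assumption 1 does not compare different links, and it does not involve the SNR or the input covariances. Row and column factors of a coupling matrix can be moved into $A_c$ and $B_c$. Hence every Kronecker link satisfies Assumption 1 with $\kappa=1$.

## III. Main Results

### A. An Exact Expression for the Error

For a smooth function $\phi$ of an $N\times M$ matrix, define
$$\Delta_c^g\phi(H)=\tfrac12\,\mathbb E\,\tfrac{d^2}{dt^2}\phi(H+t\tilde H_c)\big|_{t=0}.$$
For $\tau\in[0,\infty)^J$, write $\tau g=(\tau_cg_{cij})$, so that $\Delta_c^{\tau g}=\tau_c\Delta_c^g$. Gaussian integration by parts gives the heat equation
$$\partial_{\tau_c}\mathcal I(\tau g,H)=\Delta_c^g\,\mathcal I(\tau g,H). \tag{5}$$
The equivalent satisfies this equation up to the defect
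$$e_c(g,H)=\Delta_c^g\mathcal V(g,H)-y_c(g,H).$$

**Lemma 1.** *Equations (2)–(3) have a unique nonnegative solution. The function $\mathcal V$ is smooth, and $\partial\mathcal V/\partial g_{cij}=p_{ci}\tilde p_{cj}$. The functions $\mathcal I$ and $\mathcal V$ agree at $g=0$, and their derivatives in $g_{cij}$ lie in $[0,|u_{ci}|^2|v_{cj}|^2]$. Moreover,*
$$\mathcal I(g,\bar H)-\mathcal V(g,\bar H)=\sum_c\int_0^1\mathbb E\,e_c\big(tg,\bar H+\sqrt{1-t}\,\tilde H\big)\,\frac{dt}t. \tag{6}$$

*Proof:* See Appendix B. ∎

**Lemma 2.** *Suppose that each link satisfies Assumption 1 or Assumption 2. Then, for every $H$ and $c$,*
$$|e_c|\le\kappa\big(9\sqrt{J\epsilon_c}+48J\epsilon_c\big),\qquad \epsilon_c=\min\{\theta_c,\ \kappa^2/y_c\}.$$

*Proof:* See Appendix C. ∎

### B. Rate of Convergence

**Theorem 1.** *Suppose that each link satisfies Assumption 1 or Assumption 2. Then, for all dimensions and all $\bar H$,*
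$$|\mathcal I-\mathcal V|\le\kappa\big(18J^{3/2}\sqrt\theta+48J^2\theta\big).$$

*Proof:* For $t\le1$, the profile $tg$ satisfies the same assumptions and has $\epsilon_c\le t\theta$. Insert Lemma 2 into (6) and integrate. ∎

**Corollary 1.** *Consider the MAC with $N\le\beta M$, $[G_{lk}]_{ij}\le\beta/M$ and $\|\Sigma_k\|\le\beta$, where $\beta\ge1$. Let $\rho=\max\{1,\sigma_z^{-2}\}$. For every LOS matrix,*
$$|\mathcal I-\mathcal V|\le C_{\beta,K,L}\big(\rho^{3/2}M^{-1/2}+\rho^2M^{-1}\big).$$

*Proof:* We have $\theta\le\beta^2\rho/M$, and Assumption 2 holds with $\kappa=KL\beta^3\rho$. ∎

**Remark 1.** Corollary 1 replaces the $o(N)$ error of [1] by $O(N^{-1/2})$. It also removes Assumptions 2 and 3 of [1], which require a limiting profile and a bounded LOS matrix. The total error still vanishes if the SNR grows as $\rho=o(M^{1/3})$. If the links also have bounded spread, Theorem 1 extends this range to $\rho=o(M)$.

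### C. A Bound for All SNRs

Theorem 1 deteriorates as $\theta$ grows. To obtain a uniform bound, we first need a coarse comparison.

**Lemma 3.** *Suppose that every link satisfies Assumption 1. Put $d=J+\log(4\kappa)\sum_cy_c(g,H)$. Then*
$$\mathcal V(g,H)-Cd\log(2d)\le\mathcal I(g,H)\le\mathcal V(2\kappa g,H)+2J .$$

*Proof:* See Appendix D. ∎

Both sides of Lemma 3 can be off by order $N$. Combining it with Lemma 2 removes this loss.

**Theorem 2.** *Suppose that every link satisfies Assumption 1. Then, for all dimensions and all $\bar H$, $A_c$ and $B_c$,*
$$|\mathcal I-\mathcal V|\le C\kappa^4J^2\log(2J)\,\min\{1,\sqrt\theta\}.$$

*Proof:* See Appendix E. ∎

**Corollary 2.** *Consider a MAC with $\max_{ij}[G_{lk}]_{ij}\le\kappa\min_{ij}[G_{lk}]_{ij}$ for all $l,k$. Any covariances that maximize $\mathcal V$ under the power constraints achieve the ergodic sum capacity to within $C\kappa^4(KL)^2\log(2KL)$ nats. This holds at every SNR and for all antenna numbers.*

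*Proof:* Theorem 2 is uniform in the $\Sigma_k$. Apply it at a maximizer of $\mathcal I$ and at a maximizer of $\mathcal V$. ∎

Corollary 2 is a performance guarantee for the design of [1, Theorem 4]. It requires no bound on the norms of the optimal covariances.

### D. Optimality

Let $N=M=4^m$, and index the antennas by $i=(i',i'')\in\mathbb F_2^m\times\mathbb F_2^m$. Put
$$\chi(i)=(-1)^{i'\cdot i''},\qquad O_{ij}=\chi(i+j)/\sqrt N .$$
Consider the single link
$$A_1=B_1=I,\qquad g_{ij}=\frac\varepsilon N\big(2+\chi(i+j)\big),\qquad \bar H=\frac{I+O}2 . \tag{7}$$
It satisfies Assumption 1 with $\kappa=3$, and it has $\theta=3\varepsilon/N$ and $\|\bar H\|=1$.

**Theorem 3.** *There are absolute constants $\varepsilon\in(0,1/6]$, $c_0>0$ and $N_0\ge1$ such that the channel (7) satisfies*
$$\mathcal I-\mathcal V\ge c_0N^{-1/2}\qquad\text{for all }N=4^m\ge N_0 .$$

*Proof:* See Appendix F. ∎

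**Remark 2.** Theorem 3 shows that the rate in Corollary 1 is optimal at fixed SNR. It also shows that the dependence on $\theta$ in Theorem 2 is optimal. Given $\theta_0>0$, take the least $N=4^m\ge\max\{N_0,1/\theta_0\}$. Then $\theta\le\theta_0$, and the error is at least $c_0(4N_0)^{-1/2}\min\{1,\sqrt{\theta_0}\}$. Thus, for fixed $J$ and $\kappa\ge3$, the supremum of the error over channels with bounded spread and $\theta\le\theta_0$ has exact order $\min\{1,\sqrt{\theta_0}\}$.

## IV. Examples

Two examples can be evaluated in closed form at high SNR. In both, $N=M$, $J=1$, $A_1=B_1=I$ and $\bar H=0$.

First let $g_{ij}=b$ for all $i,j$. Then $p=\tilde p=(1+Nbp)^{-1}$, so $\mathcal V=N\log(Nb)-N+o(1)$ as $b\to\infty$. With $\psi$ the digamma function, the Wishart determinant formula gives $\mathcal I=N\log b+\sum_{k\le N}\psi(k)+o(1)$. Since $\sum_{k\le N}\psi(k)=N\psi(N+1)-N$,
$$\lim_{b\to\infty}(\mathcal I-\mathcal V)=N\big(\psi(N+1)-\log N\big).$$
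This tends to $1/2$ as $N\to\infty$. Hence a bound valid for all SNRs cannot vanish with $N$.

Next let $g_{ij}=b\,\delta_{ij}$. The channel splits into $N$ scalar channels, so the error tends to $N\psi(2)\approx0.42N$. Hence Assumption 1 cannot be dropped from Theorem 2. Viewing the same channel as $J=N$ scalar links shows that the constant in Theorem 2 must grow at least linearly in $J$.

## V. Conclusion

For a fixed number of Gaussian links with bounded spread, the worst-case error of the free deterministic equivalent has order $\min\{1,\sqrt\theta\}$. For the general coupling matrices of [1], it has order $N^{-1/2}$ at fixed SNR. We have not determined the optimal dependence on $J$ and $\kappa$, or the optimal power of the SNR in Corollary 1.

## Appendix A: Prerequisites

**(P1)** [11, Theorem 2.1]. Let $\eta$ be a positive linear map on square matrices, and let $V$ have positive definite Hermitian part. Then $W=(V+\eta(W))^{-1}$ has exactly one solution with positive definite Hermitian part.

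**(P2)** [12, Theorem 4.1]. Let $\Psi(s,t)$ be a polynomial in $s,t\in\mathbb C^n$ with nonnegative coefficients. Suppose that $\Psi(s,-t)$ is stable, that is, nonzero whenever all variables have positive imaginary part. Then, for every $\alpha\in[0,\infty)^n$,
$$\sum_{k\in\mathbb N_0^n}k!\,[s^kt^k]\Psi\ \ge\ e^{-\sum_\nu\alpha_\nu}\inf_{s,t>0}\Psi(s,t)\prod_\nu\Big(\frac{\alpha_\nu}{s_\nu t_\nu}\Big)^{\alpha_\nu}.$$
Here $[s^kt^k]\Psi$ is the coefficient of $s^kt^k$.

**(P3)** [13, Theorem 8]. A nonzero real polynomial $f$ of degree at most $k\ge1$ in Gaussian variables satisfies $\mathbb P(|f|\le t\,\mathbb E|f|)\le Ckt^{1/k}$ for $t>0$. Integration gives
$$\mathbb E\log|f|\ge\log\mathbb E|f|-Ck\log(k+1).$$

## Appendix B: Proof of Lemma 1

Let $n$ run over the disjoint union of the receive indices $(c,i)$ and the transmit indices $(c,j)$. Put $a_n=(u_{ci},0)$ or $a_n=(0,v_{cj})$ in $\mathbb C^{N+M}$, and collect the $p_{ci},\tilde p_{cj}$ in a vector $p$. Let $\Gamma$ be the symmetric matrix with entry $g_{cij}$ between the receive index $(c,i)$ and the transmit index $(c,j)$, and zeros elsewhere. Define
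$$\mathcal D(x)=\sum_nx_na_na_n^H,\qquad \widehat E=\begin{pmatrix}0&E\\-E^H&0\end{pmatrix}.$$
For the mean $H$, equations (2)–(4) become
$$\mathcal G=\big(I+\widehat H+\mathcal D(\Gamma p)\big)^{-1},\qquad p_n=a_n^H\mathcal Ga_n,\qquad \mathcal V=-\log\det\mathcal G-\tfrac12p^T\Gamma p. \tag{8}$$

*Existence and uniqueness.* For $p\ge0$ we have $\|\mathcal G\|\le1$ and $0\prec P,Q\preceq I$. Brouwer's theorem gives a solution with $0<p_n\le|a_n|^2$. It is unique by (P1), applied with $\eta(W)=\sum_{n,m}\Gamma_{nm}(a_m^HWa_m)a_na_n^H$.

*Normalization.* Put $h_n=(\Gamma p)_n+1/(J\|A_c\|^2)$ for a receive index of link $c$. For a transmit index, use $B_c$ in place of $A_c$. Then $\mathcal D(h)\preceq\operatorname{diag}(S,T)$. For a direction $E\in\mathbb C^{N\times M}$, define
$$D=\operatorname{diag}\big(\sqrt{p_n/h_n}\big),\qquad F=D\Gamma D,$$
$$\mathcal B_{nm}=\frac{(a_n^H\mathcal Ga_m)(a_m^H\mathcal Ga_n)}{D_{nn}D_{mm}},\qquad \varphi_n=-\frac{a_n^H\mathcal G\widehat E\mathcal Ga_n}{D_{nn}} .$$
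By the block form (3), $\mathcal B$ is real symmetric and $\varphi$ is real. The symmetric matrix $F$ is similar to the nonnegative matrix $D^2\Gamma$. Testing the latter on the positive vector $p$ gives
$$\|F\|\le\max_n(\Gamma p)_n/h_n<1. \tag{9}$$
Since $p_n\le|a_n|^2$, the gap in (9) is uniform in $H$ and in bounded sets of profiles.

We estimate $\mathcal B$ and $\varphi$ in *normalized coordinates*. Replace $H,E,A_c,B_c$ by
$$S^{-1/2}HT^{-1/2},\qquad S^{-1/2}ET^{-1/2},\qquad S^{-1/2}A_c,\qquad T^{-1/2}B_c,$$
and multiply $\mathcal G$ on both sides by $\operatorname{diag}(S,T)^{1/2}$. Keep $h$ fixed. This leaves $p,F,\mathcal B$ and $\varphi$ unchanged. In these coordinates $\mathcal G=(I+\widehat H)^{-1}$ with $\widehat H$ skew-Hermitian, so
$$\mathcal G^H\mathcal G=\mathcal G\mathcal G^H=\operatorname{diag}(P,Q)\preceq I,\qquad \mathcal D(h)\preceq I. \tag{10}$$

For a real vector $x$, put $X=\mathcal D(D^{-1}x)$. By (10), the matrix with columns $\sqrt{h_n}a_n$ is a contraction. Hence $X^2\preceq\sum_n(x_n^2/p_n)a_na_n^H$, and
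$$\|\mathcal GX\|_F\le|x|,\qquad x^T\mathcal Bx=\operatorname{tr}(\mathcal GX\mathcal GX),\qquad x^T\varphi=-\operatorname{tr}(\mathcal GX\mathcal G\widehat E). \tag{11}$$
In particular, $\|\mathcal B\|\le1$ and $|\varphi|\le\sqrt2\|E\|_F$.

*Derivatives.* The Jacobian of the fixed-point equation in $p$ is $D(I+\mathcal BF)D^{-1}$, which is invertible by (9). The implicit function theorem and uniqueness show that $p$ is smooth.

The expression for $\mathcal V$ in (8) is stationary in $p$. Therefore $\partial\mathcal V/\partial g_{cij}=p_{ci}\tilde p_{cj}$, and the derivative of $\mathcal V$ in the direction $E$ is $\operatorname{tr}(\mathcal G\widehat E)$. Write the derivative of $p$ in this direction as $Dz$. Differentiating (8) gives
$$(I+\mathcal BF)z=\varphi. \tag{12}$$
The second derivative of $\mathcal V$ is then $-\operatorname{tr}(\mathcal G\widehat E\mathcal G\widehat E)+\varphi^TFz$.

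Take $E=\tilde H_c$. By circular symmetry, the first term has mean $2\,\mathbb E\operatorname{tr}(PEQE^H)=2y_c$. Thus
$$e_c=\tfrac12\,\mathbb E\,\varphi^TFz . \tag{13}$$
The same computation with $S=I$ and $T=I$ gives $\partial\mathcal I/\partial g_{cij}=\mathbb E[(u_{ci}^HPu_{ci})(v_{cj}^HQv_{cj})]$, where $P,Q$ are now formed from the random channel. This proves the stated range of the derivatives.

Finally, put $\phi(t)=\mathbb E\,\mathcal V(tg,\bar H+\sqrt{1-t}\,\tilde H)$. Then $\phi(0)=\mathcal I$ and $\phi(1)=\mathcal V$. By (9) and (11), the first two derivatives of $\mathcal V$ in $H$ are uniformly bounded. Gaussian integration by parts gives $\phi'(t)=-t^{-1}\sum_c\mathbb Ee_c$, which proves (6). ∎

## Appendix C: Proof of Lemma 2

Fix $c$, and take $E=\tilde H_c$. Only $E$, $\varphi$ and $z$ are random.

*Step 1: Consequences of the assumptions.* Write $h_{ci}$ and $\tilde h_{cj}$ for the receive and transmit weights. Every link satisfies
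$$b_c\sum_j\tilde p_{cj}\le\kappa\min_ih_{ci},\qquad b_c\sum_ip_{ci}\le\kappa\min_j\tilde h_{cj}. \tag{14}$$
Under Assumption 1, this follows from $h\ge\Gamma p$. Under Assumption 2, we have $b_c\sum_j\tilde p_{cj}\le b_cM_c\|B_c\|^2\le\kappa/(J\|A_c\|^2)$, and the second inequality is symmetric.

Since $\sum_jg_{cij}\tilde p_{cj}\le h_{ci}$, (14) gives, for each link,
$$\sum_{i,j}\frac{g_{cij}\tilde p_{cj}}{h_{ci}}\cdot\frac{g_{cij}p_{ci}}{\tilde h_{cj}}\le\kappa .$$
Summing over the links yields
$$\|F\|_F^2\le2\kappa J. \tag{15}$$

From now on we use normalized coordinates. By (10), $\|A_c\|^2\le1/\min_ih_{ci}$ and $\|B_c\|^2\le1/\min_j\tilde h_{cj}$. Hence
$$b_c\|A_c\|^2\sum_j\tilde p_{cj}\le\kappa,\qquad b_c\|B_c\|^2\sum_ip_{ci}\le\kappa. \tag{16}$$
Multiplying these inequalities gives $b_c\|A_c\|^2\|B_c\|^2y_c\le\kappa^2$. Normalization does not increase the norms of $A_c$ and $B_c$. Therefore $b_c\|A_c\|^2\|B_c\|^2\le\epsilon_c$.

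*Step 2: The covariance $\Omega$ of $\varphi$.* For $X=\mathcal D(D^{-1}x)=\operatorname{diag}(X_1,X_2)$, put $Y=PX_1R+RX_2Q$. The off-diagonal blocks of $\mathcal GX\mathcal G$ are $-Y$ and $Y^H$. Thus $x^T\varphi=-2\Re\operatorname{tr}(E^HY)$, and
$$\mathbb E(x^T\varphi)^2\le2b_c\|A_c^HYB_c\|_F^2\le2\epsilon_c\|Y\|_F^2. \tag{17}$$
By (11), $2\|Y\|_F^2\le|x|^2$. Hence $\|\Omega\|\le\epsilon_c$.

By (10), $P^2+RR^H=P$. For a receive index with $a_n=(u,0)$, the first inequality in (17) therefore gives
$$\mathbb E\varphi_n^2\le2b_c\frac{h_n}{p_n}|A_c^HPu|^2|B_c^HR^Hu|^2\le2b_c\|B_c\|^2h_n|A_c^HPu|^2 .$$
Sum over the receive indices of all links, and use $\mathcal D(h)\preceq I$, $P^2\preceq P$ and (16). The sum is at most $2b_c\|B_c\|^2\sum_ip_{ci}\le2\kappa$. The transmit indices are symmetric, so $\operatorname{tr}\Omega\le4\kappa$. With $|F|=(F^2)^{1/2}$, (15) now gives
$$\operatorname{tr}(|F|\Omega)\le\|F\|_F\sqrt{\|\Omega\|\operatorname{tr}\Omega}\le3\kappa\sqrt{J\epsilon_c}. \tag{18}$$

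*Step 3: Two nonnegative forms.* For a real vector $x$, now take $X=\mathcal D(D^{-1}Fx)$, and define
$$\ell(x)=\varphi^TFx,\qquad \mathcal E_\pm(x)=\tfrac12\|\mathcal GX\pm X\mathcal G^H\|_F^2=\|\mathcal GX\|_F^2\pm x^TF\mathcal BFx .$$
The matrix $X\mathcal G^H\mathcal G$ is block diagonal. So $(\mathcal GX\pm X\mathcal G^H)\mathcal G$ has the same off-diagonal blocks as $\mathcal GX\mathcal G$, and $\|Y\|_F^2\le\mathcal E_\pm(x)$. Together with (17) and (11), this yields
$$\mathbb E\,\ell(x)^2\le2\epsilon_c\,\mathcal E_\pm(x),\qquad \mathcal E_\pm(x)\le2|Fx|^2. \tag{19}$$

Put $\Theta=F+F\mathcal BF$. Let $\mathcal S_+$ and $\mathcal S_-$ be the positive and negative spectral subspaces of $F$. For $x\in\mathcal S_\pm$, (11) gives
$$\pm x^T\Theta x\ge x^T(|F|-F^2)x+\mathcal E_\pm(x)\ge0. \tag{20}$$

*Step 4: Large and small eigenvalues.* Split $x\in\mathcal S_\pm$ as $x'+x''$, according to the eigenvalues of $F$ with $|\lambda|>1/2$ and $|\lambda|\le1/2$. Put $\omega=x''^T|F|x''$. By (19) and (20), $\mathcal E_\pm(x'')\le\omega$ and $|x^T\Theta x|\ge\omega/2+\mathcal E_\pm(x)$. Hence
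$$\mathcal E_\pm(x')+\omega\le2\mathcal E_\pm(x)+3\omega\le6|x^T\Theta x|. \tag{21}$$

On the large-eigenvalue part of $\mathcal S_\pm$, choose a deterministic basis $(o_k)$ that diagonalizes $\mathcal E_\pm$ with values 0 or 1. By (19), $\ell$ vanishes almost surely on the null vectors. On the remaining part, take orthonormal eigenvectors $\xi_k$ of $F$, with eigenvalues $\lambda_k$. Set
$$\mathcal K_\pm=\sum_k\ell(o_k)^2+\sum_k\ell(\xi_k)^2/|\lambda_k| .$$
Cauchy–Schwarz and (21) give
$$\ell(x)^2\le6\mathcal K_\pm|x^T\Theta x|\qquad(x\in\mathcal S_\pm). \tag{22}$$
By (15), at most $8\kappa J$ eigenvalues have modulus above $1/2$. Also, $\mathbb E\ell(\xi_k)^2=\lambda_k^2\xi_k^T\Omega\xi_k$. Thus (18) and (19) imply
$$\mathbb E(\mathcal K_++\mathcal K_-)\le16\kappa J\epsilon_c+3\kappa\sqrt{J\epsilon_c}. \tag{23}$$

*Step 5: Conclusion.* By (12), $\ell(x)=x^T\Theta z$ for every $x$. Let $z_\pm$ be the projections of $z$ onto $\mathcal S_\pm$. The component in $\ker F$ contributes to neither $\ell$ nor $\Theta$. By the symmetry of $\Theta$ and (20),
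$$\ell(z_+)-\ell(z_-)=|z_+^T\Theta z_+|+|z_-^T\Theta z_-| .$$
Put $q=|\ell(z_+)|+|\ell(z_-)|$. The right-hand side above is at most $q$, so (22) and Cauchy–Schwarz give $q^2\le6(\mathcal K_++\mathcal K_-)q$. Therefore $|\ell(z)|\le6(\mathcal K_++\mathcal K_-)$. The lemma follows from (13) and (23). ∎

## Appendix D: Proof of Lemma 3

Fix the mean $H$ and omit it from the notation. Put $y=\sum_cy_c(g)$, and define
$$\mathcal Z(g)=\mathbb E\det\big(I+(H+\tilde H)(H+\tilde H)^H\big),\qquad \Pi(S,T)=\det\begin{pmatrix}S&H\\-H^H&T\end{pmatrix}.$$

*Step 1: A formula for $\mathcal Z$.* For $\nu=(c,i,j)$, write $u_\nu=u_{ci}$ and $v_\nu=v_{cj}$. Consider the multi-affine polynomial
$$\Psi(s,t)=\Pi\Big(I+\sum_\nu s_\nu u_\nu u_\nu^H,\ I+\sum_\nu t_\nu v_\nu v_\nu^H\Big).$$
By the matrix determinant lemma, each coefficient equals $\Pi(I,I)$ times a determinant
$$\det\begin{pmatrix}P'&-R'\\R'^H&Q'\end{pmatrix},\qquad P',Q'\succeq0 .$$
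The Schur complement formula shows that these are nonnegative.

Changing the sign of the second block row shows that $\pm\Psi(s,-t)$ is the determinant of a Hermitian matrix plus a linear pencil with positive semidefinite coefficients. It is not identically zero, so it is stable.

For any square matrix $W$, vectors $a,a'$ and $w\sim\mathcal{CN}(0,\gamma)$, the rank-two determinant formula gives
$$\mathbb E\det(W+waa'^H-\bar wa'a^H)=(1+\gamma\,\partial_s\partial_t)\det(W+saa^H+ta'a'^H)\big|_{s=t=0}.$$
Applying this to each $\nu$ in turn, we obtain
$$\mathcal Z(g)=\sum_{k}g^k\,[s^kt^k]\Psi, \tag{24}$$
where $k$ runs over 0–1 vectors. In particular, $\mathcal Z$ is nondecreasing in $g$.

*Step 2: A lower bound on $\mathcal Z$.* Discard the indices with $g_\nu=0$, and put $\alpha_\nu=g_\nu p_{ci}\tilde p_{cj}$. The function $\log\Psi-\sum_\nu\alpha_\nu\log(s_\nu t_\nu)$ is convex in $(\log s,\log t)$. By (2)–(3), it is stationary at $s_\nu=g_\nu\tilde p_{cj}$, $t_\nu=g_\nu p_{ci}$. This point is therefore a minimizer, and there $s_\nu t_\nu=g_\nu\alpha_\nu$. Applying (P2) to $\Psi((\lambda g_\nu s_\nu),t)$ gives
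$$\log\mathcal Z(\lambda g)\ge\mathcal V(g)+y\log\lambda\qquad(\lambda>0). \tag{25}$$

*Step 3: An upper bound on $\mathcal Z$.* Discard the links with $b_c=0$. Let $b$ denote the profile that equals $b_c$ throughout link $c$, and put
$$\pi(s,t)=\Pi\Big(I+\sum_cs_cA_cA_c^H,\ I+\sum_ct_cB_cB_c^H\Big).$$
A term of (24) vanishes unless the selected pairs $(i,j)$ form a matching within each link. There are $k_c!$ matchings between given row and column sets of size $k_c$. Hence
$$\mathcal Z(b)=\sum_{k\in\mathbb N_0^J}[s^kt^k]\pi\;\prod_ck_c!\,b_c^{k_c}.$$

For the profile $2b$, the solution of (2)–(3) has the form $S=I+\sum_c s_cA_cA_c^H$ and $T=I+\sum_c t_cB_cB_c^H$. At this point,
$$y_c'=s_ct_c/(2b_c)=s_c\,\partial_{s_c}\log\pi,\qquad\text{where } y_c'=y_c(2b).$$
Put $s_c'=s_ck_c/y_c'$, so that $s_c't_c=2b_ck_c$. Since $\log\pi$ is concave in $s$,
$$\log\pi(s',t)\le\log\pi(s,t)+\sum_c(k_c-y_c')=\mathcal V(2b)+\sum_ck_c .$$
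The coefficients of $\pi$ are nonnegative, so $[s^kt^k]\pi\le\pi(s',t)\prod_c(2b_ck_c)^{-k_c}$, with $0^0=1$. Using $k!\le e\sqrt k\,(k/e)^k$ for $k\ge1$, we get
$$\mathcal Z(b)\le e^{\mathcal V(2b)}\Big(\sum_{k\ge0}\frac{k!\,e^k}{(2k)^k}\Big)^J\le5^Je^{\mathcal V(2b)} .$$
Assumption 1 gives $g\le b\le\kappa g$. Jensen's inequality and monotonicity now yield
$$\mathcal I(g)\le\log\mathcal Z(g)\le\mathcal V(2\kappa g)+2J. \tag{26}$$
This is the upper bound of the lemma.

*Step 4: A reverse Jensen inequality.* Put $g'=g/(4\kappa)$. By (25), and by (26) applied to $2g'$,
$$\log\mathcal Z(g')\ge\mathcal V(g)-d,\qquad \mathcal Z(2g')\le e^{2d}\mathcal Z(g'). \tag{27}$$
Let $f(w)$ be the vector of all minors, including the empty one, of the channel with profile $g'$. By Cauchy–Binet, $\mathcal I(g')=\mathbb E\log|f(w)|^2$.

Split the holomorphic polynomial $f$ into homogeneous parts $f_k$, and put $z_k=\mathbb E|f_k|^2$. Circular symmetry gives $\mathcal Z(\lambda g')=\sum_k\lambda^kz_k$. By (27),
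$$\sum_{k>4d}z_k\le(e^2/16)^d\mathcal Z(g')\le\mathcal Z(g')/2 .$$
So some $k\le4d$ has $z_k\ge\mathcal Z(g')/(10d)$.

For fixed $w$, the function $\zeta\mapsto\log|f(\zeta w)|^2$ is subharmonic. Let $\mu$ and $\mu^*$ be its mean and maximum on the unit circle. The Poisson kernel is at least $1/3$ when $|\zeta|=1/2$. For such $\zeta$,
$$\mu^*-\log|f(\zeta w)|^2\ge(\mu^*-\mu)/3 .$$
Cauchy's estimate provides such a $\zeta$ with $|f(\zeta w)|\ge2^{-k}|f_k(w)|$. Cauchy–Schwarz gives $e^{\mu^*}\le2\sum_j2^j|f_j(w)|^2$. Since $\mathbb E\mu=\mathcal I(g')$, it follows that
$$\mathcal I(g')\ge3\,\mathbb E\log|f_k|^2-3k\log4-2\log\big(2\mathcal Z(2g')\big).$$
By (P3), $\mathbb E\log|f_k|^2\ge\log z_k-Ck\log(k+1)$; for $k=0$ this is an equality. Combining this with (27) gives
$$\mathcal I(g)\ge\mathcal I(g')\ge\mathcal V(g)-Cd\log(2d).\qquad∎$$

## Appendix E: Proof of Theorem 2

Theorem 1 covers $\theta\le1$. It remains to prove the bound $C\kappa^4J^2\log(2J)$.

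Put $\Lambda=100\kappa^3J$ and $m_c=\mathbb E\|\tilde H_c\|_F^2$. Fix $\delta>0$ and a sign $\sigma$. Let $\mathcal R=[1,2\kappa]$ if $\sigma=1$, and $\mathcal R=[1/2,1]$ if $\sigma=-1$. For $\tau\in[0,1]^J$, $r\in\mathcal R^J$ and $H\in\mathbb C^{N\times M}$, define
$$\Phi=\sigma\big(\mathcal I(\tau g,H)-\mathcal V(r\tau g,H)\big)+\Lambda\sum_c|r_c-1|^{1/3}-\delta\Big(\|H\|_F^2+\sum_c\tau_cm_c\Big).$$
The first term is bounded by Lemma 1, so $\Phi$ attains its maximum. Let $(\tau,r,H)$ be a maximizer, and evaluate $y_c$ and $e_c$ at $(r\tau g,H)$. This profile also satisfies Assumption 1.

We claim that each $r_c$ is the endpoint of $\mathcal R$ other than 1. The cube root has infinite slope at zero, so $r_c\ne1$. Moreover,
$$\partial_{r_c}\Phi=\sigma\big(\tfrac\Lambda3|r_c-1|^{-2/3}-y_c/r_c\big). \tag{28}$$
Suppose that $r_c$ is an interior point. Then (28) vanishes, so
$$y_c\ge\tfrac\Lambda6|r_c-1|^{-2/3}\ge\kappa^2J. \tag{29}$$
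In particular, $\tau_c>0$. Maximality then gives $\partial_{\tau_c}\Phi\ge0$ and $\Delta_c^g\Phi\le0$.

The operator $\partial_{\tau_c}-\Delta_c^g$ annihilates both penalty terms. By (5), it also annihilates $\mathcal I(\tau g,H)$. Hence
$$0\le\tau_c(\partial_{\tau_c}-\Delta_c^g)\Phi=-\sigma\Big(y_c-\frac{y_c+e_c}{r_c}\Big)=\frac{\sigma e_c-|r_c-1|\,y_c}{r_c}.$$
By (29) and Lemma 2, $|e_c|\le57\kappa^2\sqrt{J/y_c}$. Therefore
$$|r_c-1|\,y_c^{3/2}\le57\kappa^2\sqrt J .$$
But (29) gives $|r_c-1|\,y_c^{3/2}\ge(\Lambda/6)^{3/2}>64\kappa^2\sqrt J$. This contradiction proves the claim.

If $\sigma=1$, every $r_c$ equals $2\kappa$. The upper bound of Lemma 3 gives
$$\max\Phi\le2J+\Lambda J(2\kappa)^{1/3}.$$

If $\sigma=-1$, every $r_c$ equals $1/2$. Then $\partial_{r_c}\Phi\le0$, and (28) gives $y_c\le\Lambda$. Use $\mathcal I(\tau g,H)\ge\mathcal I(\tau g/2,H)$ and the lower bound of Lemma 3 at $\tau g/2$. This yields
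$$\max\Phi\le Cd\log(2d)+\Lambda J,\qquad d\le J+\Lambda J\log(4\kappa).$$

In both cases, $\max\Phi\le C\kappa^4J^2\log(2J)$. Compare this with the value of $\Phi$ at $\tau=r=(1,\dots,1)$ and $H=\bar H$, and let $\delta\to0$. ∎

## Appendix F: Proof of Theorem 3

We work in the original coordinates, where the $a_n$ are the standard basis vectors. All implied constants are absolute, and $\varepsilon\le1/6$.

*Step 1: A four-linear form.* For real matrices $g,g'$, define
$$\mathcal T_{g,g'}(X_1,X_2,X_3,X_4)=\sum_{i,j,k,l}g_{ij}g'_{kl}[X_1]_{ik}[X_2]_{il}[X_3]_{kj}[X_4]_{jl}.$$
If all $\|X_n\|\le1$, then
$$|\mathcal T_{g,g'}|\le\min\big\{\|g\|_*\max|g'_{kl}|,\ \|g'\|_*\max|g_{ij}|\big\}. \tag{30}$$
Indeed, let $g=xx'^T$ with unit vectors $x,x'$. Cauchy–Schwarz in $(k,l)$ bounds the sum by
$$\max|g'_{kl}|\;\|X_1^T\operatorname{diag}(x)X_2\|_F\,\|X_3\operatorname{diag}(x')X_4\|_F\le\max|g'_{kl}| .$$
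The singular value decomposition and symmetry give (30).

If, in addition, one $X_n$ is the identity, then
$$|\mathcal T_{g,g'}|\le N\max|g_{ij}|\max|g'_{kl}|. \tag{31}$$
For $X_1=I$, the sum is $\sum_i\sum_{j,l}(g_{ij}[X_3]_{ij})[X_4]_{jl}(g'_{il}[X_2]_{il})$. Each inner sum is at most $\max|g_{ij}|\max|g'_{kl}|$ in modulus. The other three cases are symmetric.

Write $\mathcal T=\mathcal T_{g,g}$ for the profile (7). Since $\|g\|_*\le\sqrt N\|g\|_F\le3\varepsilon\sqrt N$, (30) gives
$$|\mathcal T(X_1,\dots,X_4)|\le9\varepsilon^2N^{-1/2}\prod_n\|X_n\|. \tag{32}$$

*Step 2: Expansion of the defect.* Consider the profile $tg$, with $t\le1$, and any mean. Put $f=D\varphi$ and $\mathcal B'=D\mathcal BD=(\mathcal G_{nm}\mathcal G_{mn})$. By (12) and (13),
$$e_1=\tfrac12\mathbb E\,f^T\Gamma f-\tfrac12\mathbb E\,(\Gamma f)^T(I+\mathcal B'\Gamma)^{-1}\mathcal B'\,\Gamma f .$$
Here $\|\mathcal B'\|\le\|\mathcal G\|^2\le1$, $\|\Gamma\|\le3\varepsilon t\le1/2$ and $\|\Gamma\|_F^2\le18\varepsilon^2t^2$. The computation leading to (17), with $X=\operatorname{diag}(x)$, shows that the covariance of $f$ has norm at most $3\varepsilon t/N$. So the second term is $O(\varepsilon^3t^3/N)$.

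The receive and transmit components of $f$ are, respectively,
$$-2\Re\sum_{k,l}\bar E_{kl}P_{ki}R_{il}\qquad\text{and}\qquad-2\Re\sum_{k,l}\bar E_{kl}R_{kj}Q_{jl},$$
where a bar on $E$ or $R$ denotes complex conjugation. Since $\mathbb E|E_{kl}|^2=tg_{kl}$,
$$e_1=2t^2\,\Re\,\mathcal T(P,\bar R,R,Q)+O(\varepsilon^3t^3/N). \tag{33}$$

Let $\mathcal G_0$, with blocks $P_0,Q_0,R_0$, be the matrix (3) for the zero profile and the mean $\bar H$. At the point $(tg,\bar H+\sqrt{1-t}\,\tilde H)$, the resolvent identity gives
$$\|\mathcal G-\mathcal G_0\|\le3\varepsilon+\|\tilde H\| .$$
Also, $\mathbb E\|\tilde H\|\le C\sqrt\varepsilon$. To see this, add independent Gaussian noise to make every variance equal to $3\varepsilon/N$, and apply Jensen's inequality and the standard norm bound for i.i.d. Gaussian matrices. Combining (6), (32), (33) and multilinearity, we obtain
$$\mathcal I-\mathcal V=\Re\,\mathcal T(P_0,\bar R_0,R_0,Q_0)+O(\varepsilon^{5/2}N^{-1/2}). \tag{34}$$

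*Step 3: The main term.* We have
$$\chi(i+j)=\chi(i)\chi(j)(-1)^{i'\cdot j''+j'\cdot i''}. \tag{35}$$
By the orthogonality of characters, the matrix $O$ is symmetric and orthogonal. Thus $\bar H$ is an orthogonal projection, and
$$P_0=Q_0=(3I-O)/4,\qquad R_0=(I+O)/4 .$$

Expand the main term of (34) using these formulas, and split each copy of $g$ into its constant part and its $\chi$ part. Terms containing an identity matrix are $O(\varepsilon^2/N)$ by (31). The constant part of $g$ has nuclear norm $2\varepsilon$, so terms containing it are $O(\varepsilon^2/N)$ by (30). The only remaining term is
$$\frac{\varepsilon^2}{256N^4}\sum_{i,j,k,l}\chi(i+j)\chi(k+l)\chi(i+k)\chi(i+l)\chi(k+j)\chi(j+l).$$
By (35), the summand equals $\chi(i+j+k+l)$. Since $\sum_i\chi(i)=\sqrt N$, the sum is $N^{7/2}$. Therefore
$$\mathcal I-\mathcal V=\frac{\varepsilon^2}{\sqrt N}\Big(\frac1{256}+O(\sqrt\varepsilon)+O(N^{-1/2})\Big).$$
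Choosing $\varepsilon$ small and $N_0$ large proves the theorem with $c_0=\varepsilon^2/512$. ∎
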